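\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}

\title{\textbf{Quadratic binding as a linear autoencoder:\\ short proofs of the octonion fixed point and the unbinding error bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector symbolic architectures store a relational structure by binding items in pairs and adding the results. For quadratic binding of Gaussian vectors, Hiratani and Sompolinsky showed that block-wise octonion multiplication is a fixed point of both unbinding errors, and that a random binding is nearly optimal when many pairs are stored. We give short proofs of both results. When all the pairs are decoded at once, the model is a linear autoencoder with random weights. The fixed point then follows from one Gaussian moment, without computing a gradient. The lower bound follows from the Cauchy--Schwarz inequality, and needs neither the large-load limit nor the invertibility assumption of the original argument. The same two ingredients show that the composition algebras are global minimizers in their own dimensions, and that the tensor product is an optimal unbiased binding of its size.
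\end{abstract}

\section{Introduction}

To remember a scene, a neural system must record which item goes with which. A key on a table and a cup on a shelf involve the same four items as a cup on a table and a key on a shelf, and only the pairing tells the two scenes apart. A vector symbolic architecture records the pairing by mapping each pair $(\ba_\mu,\bb_\mu)$ of $N$-dimensional vectors to an $N_c$-dimensional vector and summing over $\mu=1,\dots,L$. One member of a pair is later retrieved by using the other as a cue. The classical examples are the tensor product \citep{smolensky}, with $N_c=N^2$, and the holographic reduced representation, or HRR \citep{plate}, with $N_c=N$.

\citet{hs} asked which quadratic binding retrieves best. Their main analytical result has two parts. First, block-wise multiplication in a composition algebra of dimension $K$ is a fixed point of both unbinding errors, with error $\frac{(L-1)K+2}{LK+2}$; the octonions ($K=8$) give the smallest value. Second, the error of an unbiased binding grows at least as fast as $LN/N_c$, and a random binding nearly achieves this rate. For the first part, they expand each error as a quartic trace polynomial, differentiate it, and verify the resulting cubic matrix equations by index computations. For the second, they solve a Lagrange problem under an invertibility assumption and apply Jensen's inequality. We know of no other proof.

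Below, we derive both parts from one matrix expression for the error. They are stated as (I) and (II) in Sections \ref{sec:square} and \ref{sec:general}, and Appendix \ref{app:main} contains their complete proofs. The remaining appendices treat consequences and are not needed for (I) or (II).

\section{Quadratic binding in matrix form}\label{sec:model}

Let $P,Q,R$ be real $N\times N\times N_c$ tensors, and let all $\ba_\mu,\bb_\mu$ be independent with distribution $\mathcal N(0,I_N)$. Binding and unbinding are defined by
\begin{equation}
c_k=\sum_{\mu,i,j}P_{ijk}a^\mu_ib^\mu_j,\qquad
\hat a^\mu_i=\sum_{j,k}Q_{ijk}b^\mu_jc_k,\qquad
\hat b^\mu_j=\sum_{i,k}R_{ijk}a^\mu_ic_k,
\end{equation}
and the two errors are
\begin{equation}
\ell_a(P,Q)=\frac1N\av{\|\ba_1-\hat\ba_1\|^2},\qquad
\ell_b(P,R)=\frac1N\av{\|\bb_1-\hat\bb_1\|^2}.
\end{equation}
Brackets denote expectation, and the norm of a matrix is always the Frobenius norm.

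Define the $N_c\times N$ matrix $B_P(\bb)$ by $[B_P(\bb)]_{ki}=\sum_jP_{ijk}b_j$, and place $L$ such matrices side by side:
\begin{equation}
X_P=\big[B_P(\bb_1),\dots,B_P(\bb_L)\big].
\end{equation}
If $\ba,\hat\ba\in\mathbb R^{LN}$ are the stacks of the $\ba_\mu$ and the $\hat\ba_\mu$, then $\bc=X_P\ba$ and $\hat\ba=X_Q^T\bc$. Every pair has the same error, so $\ell_a=\av{\|\ba-\hat\ba\|^2}/LN$. Since $\ba$ has identity covariance and is independent of the $\bb_\mu$,
\begin{equation}\label{eq:loss}
\ell_a(P,Q)=\frac1{LN}\av{\|I-X_Q^TX_P\|^2}.
\end{equation}

There are two symmetries. Transposing the matrix in Eq.~\ref{eq:loss} gives $\ell_a(P,Q)=\ell_a(Q,P)$. Exchanging the first two indices of the tensors turns $\ell_b$ into $\ell_a$. We will also use the gain
\begin{equation}
g=\frac1N\sum_{i,j,k}P_{ijk}Q_{ijk}=\frac1{LN}\av{\tr X_Q^TX_P}.
\end{equation}
The normalization that \citet{hs} impose on unbiased bindings, $\sum_{j,k}P_{ijk}Q_{ijk}=1$ for every $i$, implies $g=1$.

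\section{Binding solutions under $N_c=N$}\label{sec:square}

\subsection{$K$-compositional bindings}

Let $A_1,\dots,A_K$ be any real $K\times K$ matrices that satisfy the Hurwitz equations
\begin{equation}\label{eq:hurwitz}
A_kA_l^T+A_lA_k^T=2\lambda\delta_{kl}I_K,\qquad\lambda>0.
\end{equation}
Solutions exist exactly for $K=1,2,4,8$, and are provided by the real numbers, complex numbers, quaternions and octonions \citep{hurwitz,baez}. Let $N=N_c=qK$, and let $W$ be any $N\times N$ orthogonal matrix. The $K$-compositional binding of \citet{hs} is the tensor whose slices $[P_i]_{jk}=P_{ijk}$ are
\begin{equation}\label{eq:Kcomp}
P_i=\bigoplus_{r=1}^q\Big(\sum_{k=1}^KW_{i,(r-1)K+k}\,A_k\Big).
\end{equation}
The choice $W=I$ is their sparse binding, and $q=1$ covers every solution of the Hurwitz equations in dimension $N$.

\subsection{The fixed point for arbitrary $L$}

The first part of the main result holds for every $L\ge1$ (see Appendix \ref{app:fixed}).
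\begin{quote}
\textbf{(I)} \emph{Let $P$ be given by Eq.~\ref{eq:Kcomp} with $\lambda=1/(LK+2)$. Each of the functions $\ell_a(P,\cdot)$, $\ell_a(\cdot,P)$, $\ell_b(P,\cdot)$, $\ell_b(\cdot,P)$ has its unique global minimum at $P$. In particular, all partial derivatives of both errors vanish at $Q=R=P$. At this point,}
\begin{equation}\label{eq:value}
\ell_a=\ell_b=\frac{(L-1)K+2}{LK+2}.
\end{equation}
\end{quote}
The vanishing of these derivatives is the fixed-point condition of \citet{hs}. The reason for it is that $X_PX_P^T$ is diagonal, and each diagonal entry is $\lambda$ times a chi-squared variable with $LK$ degrees of freedom. Inside the relevant expectation, that variable acts as the constant $LK+2$.

At $L=1$, the octonion binding has error $1/5$. With the unit-gain normalization $\lambda=1/K$, the error is instead $L-1+2/K$. For comparison, HRR has unit-gain error $L+2/N$ for even $N$, because the Fourier transform splits it into blocks with $K=1$ and $K=2$ (see Appendix \ref{app:hrr}).

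\section{Binding solutions under general $N_c$}\label{sec:general}

\subsection{Lower bound and the random binding}

How much interference must each additional pair cause? The second part of the main result gives the answer for all $N$, $N_c$ and $L$ (see Appendices \ref{app:lower} and \ref{app:random}).
\begin{quote}
\textbf{(II)} \emph{For any $P,Q$ with $g=1$,}
\begin{equation}\label{eq:lower}
\ell_a\ge(L-1)\frac N{N_c}.
\end{equation}
\emph{If $Q=P$ has independent $\mathcal N(0,1/(NN_c))$ entries, then on average over $P$ the gain is one and}
\begin{equation}\label{eq:random}
\ell_a=\frac{LN+3}{N_c}+\frac{(L+1)(N_c+1)}{NN_c}.
\end{equation}
\end{quote}
Eq.~\ref{eq:lower} is the bound $\ell_a/L\ge N/N_c+\mathcal O(1/L)$ of \citet{hs}, with an explicit remainder and without their assumption that $\sum_iP_i^TP_i$ is invertible. The ratio of the right-hand sides of Eqs.~\ref{eq:random} and \ref{eq:lower} is
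\[
\frac{L+3/N}{L-1}+\frac{L+1}{L-1}\cdot\frac{N_c+1}{N^2},
\]
which tends to one as $L\to\infty$ and $N_c/N^2\to0$. Hence the random binding is asymptotically optimal in that regime.

\subsection{Cases of global optimality}

Combining the ingredients of (I) and (II) yields a further bound, valid for all $P$ and $Q$ (see Appendix \ref{app:global}):
\begin{equation}\label{eq:sharp}
\ell_a\ge1-2g+g^2\,\frac{LN+2}{\min(LN,N_c)}.
\end{equation}
For $N_c=N$, the right-hand side is at least $1-N/(LN+2)$, which is Eq.~\ref{eq:value} with $K=N$. Thus, for $N=1,2,4,8$ and every $L$, the solutions of the Hurwitz equations with $\lambda=1/(LN+2)$ are global minimizers of both errors.

For $g=1$, Eq.~\ref{eq:sharp} also improves Eq.~\ref{eq:lower} to
\begin{equation}\label{eq:sharp2}
\ell_a\ge(L-1)\frac N{N_c}+\frac2N.
\end{equation}
\citet{hs} extended the $K$-compositional binding to $N_c=dN$, where it has error $(L-1+2/K)/d$ (see Appendix \ref{app:ext}). At $N_c=N^2/K$, this attains Eq.~\ref{eq:sharp2}. The case $K=1$ is the tensor product, which is therefore optimal among unit-gain quadratic bindings with $N_c=N^2$. This answers, for that class, a question raised in their introduction.

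\section{Discussion}

We proved the main result of \citet{hs} by treating all $L$ retrievals as one linear map. In this form, the symmetries reduce four stationarity conditions to one, and that one is the orthogonality principle of least squares. The lower bound expresses the fact that the map passes through $N_c$ dimensions.

Statement (I) concerns changing one tensor at a time. For $q>1$, we do not claim that the octonion binding is a local or global minimum when all three tensors vary together; the evidence for this in the original paper is numerical. We also do not revisit its approximate formulas for dictionary decoding and for the interpolation between HRR and the tensor product.

The model, the bindings and their error formulas are due to \citet{hs}, and our tools are classical. Least-squares linear autoencoders were analyzed by \citet{baldi}. Writing a bilinear map as a matrix in one argument, which the Hurwitz equations make orthogonal up to scale, is standard in space--time coding \citep{tarokh,hassibi}. The Gaussian moment we use is a special case of the identity of \citet{stein}. The rank--trace inequality underlies the bound of \citet{welch}, as explained by \citet{datta}. The closest use of it that we know is Theorem 1 of \citet{borobia}, which bounds the cross-talk of a linear readout of superposed features; Appendix \ref{app:lower} applies the same argument to the $N^2$ features $a_ib_j$. Lastly, \citet{qiu} characterized the tensor product as the smallest binding with error-free unbinding of orthonormal items, whereas Eq.~\ref{eq:sharp2} concerns the mean-squared error for Gaussian items.

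\appendix
\section*{\LARGE Appendix}

\section{Proof of the main result}\label{app:main}

\subsection{The fixed point and its error}\label{app:fixed}

For $x,y\in\mathbb R^K$, put $x*y=\sum_kx_kA_k^Ty$. By Eq.~\ref{eq:hurwitz},
\begin{equation}\label{eq:norm}
\|x*y\|^2=\lambda\|x\|^2\|y\|^2.
\end{equation}
The tensor in Eq.~\ref{eq:Kcomp} binds the $r$-th block of $W^T\ba_\mu$ to the $r$-th block of $\bb_\mu$ by this product. An orthogonal change of coordinates for the $\ba_\mu$, applied to all three tensors, preserves both errors, so we may take $W=I$. We will use only Eq.~\ref{eq:norm}, which treats $x$ and $y$ alike. By the symmetries of Section \ref{sec:model}, it therefore suffices to consider $\ell_a(P,\cdot)$.

Write $X=X_P$, and let $z_r\in\mathbb R^{LK}$ collect the $r$-th blocks of $\bb_1,\dots,\bb_L$. The $r$-th group of $K$ rows of $X$ is linear in $z_r$. By Eq.~\ref{eq:norm}, the square matrix of $x\mapsto x*y$ is $\sqrt\lambda\|y\|$ times an orthogonal matrix. Hence
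\begin{equation}\label{eq:gram}
XX^T=\sum_\mu B_P(\bb_\mu)B_P(\bb_\mu)^T=\bigoplus_{r=1}^q\lambda\|z_r\|^2I_K.
\end{equation}

We need one moment. Suppose that $z$ consists of $m$ coordinates of a standard Gaussian vector, $u$ is one of these $m$, and $v$ is any coordinate of the whole vector. Then
\begin{equation}\label{eq:moment}
\av{\|z\|^2uv}=(m+2)\av{uv}.
\end{equation}
Indeed, for $v=u$ the left-hand side is $3+(m-1)$, and otherwise both sides vanish by a sign change. In particular, $\av{\|z\|^4}=m(m+2)$.

For any tensor $H$, the entries of $X_H$ are linear in the $\bb_\mu$. By Eq.~\ref{eq:gram}, $XX^TX$ is $X$ with its $r$-th group of rows multiplied by $\lambda\|z_r\|^2$. Applying Eq.~\ref{eq:moment} entry by entry gives
\begin{equation}
\av{\tr X_H^TXX^TX}=\lambda(LK+2)\av{\tr X_H^TX}.
\end{equation}
When $\lambda=1/(LK+2)$, this says that $X_H^TX$ is orthogonal in expectation to the residual $I-X^TX$. By Eq.~\ref{eq:loss} and Pythagoras' theorem,
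\begin{equation}
\ell_a(P,P+H)=\ell_a(P,P)+\frac1{LN}\av{\|X_H^TX\|^2}.
\end{equation}
The last term is positive unless $H=0$, because $XX^T$ is almost surely invertible. Thus $P$ is the unique minimizer.

Finally, $\|I-X^TX\|^2=LN-2\tr XX^T+\tr(XX^T)^2$. For every $\lambda$, Eq.~\ref{eq:gram} therefore gives
\begin{equation}\label{eq:anylambda}
\ell_a(P,P)=1-2\lambda K+\lambda^2K(LK+2).
\end{equation}
At $\lambda=1/(LK+2)$ this is Eq.~\ref{eq:value}, which proves (I). At $\lambda=1/K$ it is $L-1+2/K$.

\subsection{The lower bound}\label{app:lower}

If a square matrix $T$ has rank at most $\rho$, and $\Pi$ is the orthogonal projection onto its range, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rank}
(\tr T)^2=(\tr\Pi T)^2\le\|\Pi\|^2\|T\|^2\le\rho\|T\|^2.
\end{equation}
The $N^2\times N^2$ matrix $M_{(ij),(lm)}=\sum_kQ_{ijk}P_{lmk}$ has rank at most $N_c$ and trace $gN=N$. Hence $\|M\|^2\ge N^2/N_c$.

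The $(\mu,\nu)$ block of $X_Q^TX_P$ has $(i,l)$ entry $\sum_{j,m}M_{(ij),(lm)}b^\mu_jb^\nu_m$. For $\mu\ne\nu$, the random variables $b^\mu_jb^\nu_m$ are orthonormal, so this block has mean squared norm $\|M\|^2$. There are $L(L-1)$ such blocks in Eq.~\ref{eq:loss}, and the diagonal blocks together contribute the single-pair error. Therefore
\begin{equation}\label{eq:split}
\ell_a=\ell_a\big|_{L=1}+(L-1)\frac{\|M\|^2}N\ \ge\ \ell_a\big|_{L=1}+(L-1)\frac N{N_c},
\end{equation}
which proves Eq.~\ref{eq:lower}.

\subsection{The random binding}\label{app:random}

For $m$ independent vectors $y_k\sim\mathcal N(0,\Sigma)$, the expectation of $(y_k\cdot y_l)^2$ is $\tr\Sigma^2$ if $k\ne l$ and $(\tr\Sigma)^2+2\tr\Sigma^2$ if $k=l$. Thus
\begin{equation}\label{eq:wishart}
\Big\langle\Big\|\sum_ky_ky_k^T\Big\|^2\Big\rangle=m(\tr\Sigma)^2+m(m+1)\tr\Sigma^2.
\end{equation}
Let $G_{\mu\nu}=\bb_\mu\cdot\bb_\nu$. Then $\av{(\tr G)^2}=LN(LN+2)$, and Eq.~\ref{eq:wishart} with $m=N$ and $\Sigma=I_L$ gives $\av{\|G\|^2}=LN(L+N+1)$. Conditionally on the $\bb_\mu$, the $N_c$ rows of $X=X_P$ are independent centered Gaussian vectors with covariance $(G\otimes I_N)/(NN_c)$. Hence $\av{\tr X^TX}=LN$, and a second use of Eq.~\ref{eq:wishart} gives
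\[
\ell_a=\frac{\av{\|X^TX\|^2}}{LN}-1=\frac{LN+2}{N_c}+\frac{(N_c+1)(L+N+1)}{NN_c}-1.
\]
This is Eq.~\ref{eq:random}, and the proof of (II) is complete.

\section{The refined lower bound}\label{app:global}

Put $n=LN$, $\rho=\min(n,N_c)$, $T=X_Q^TX_P$ and $s=\sum_\mu\|\bb_\mu\|^2$. The rank of $T$ is at most $\rho$, and $\tr T$ is a quadratic form in the $\bb_\mu$ with mean $ng$. Using Eq.~\ref{eq:moment}, Eq.~\ref{eq:rank} and the Cauchy--Schwarz inequality in turn,
\[
n(n+2)|g|=\big|\av{s\tr T}\big|\le\sqrt\rho\,\av{s\|T\|}\le\sqrt{\rho\,n(n+2)\av{\|T\|^2}}.
\]
Substituting into $\ell_a=1-2g+\av{\|T\|^2}/n$ proves Eq.~\ref{eq:sharp}. For $L=1$ and $g=1$ it gives $\ell_a\ge2/N$, so Eq.~\ref{eq:sharp2} follows from Eq.~\ref{eq:split}.

\section{Other bindings built from blocks}

In this appendix, $Q=P$ and each block has $\lambda=1/K$. By Eq.~\ref{eq:anylambda}, a single block has error $L-1+2/K$.

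\subsection{Extended $K$-compositional binding}\label{app:ext}

Let $N=qK$ and $N_c=dN$ with $1\le d\le q$. Up to an ordering of coordinates, the extended binding has blocks
\[
\bc^{(r,t)}=\frac1{\sqrt d}\sum_\mu\ba_\mu^{(r)}*\bb_\mu^{(r+t)},\qquad r=1,\dots,q,\quad t=0,\dots,d-1,
\]
where superscripts label blocks modulo $q$. The estimate of $\ba_1^{(r)}$ is the average of $d$ single-block estimates. Conditionally on the $\ba_\mu$, each has mean $\ba_1^{(r)}$, and they are independent because they use different blocks of the $\bb_\mu$. Hence $g=1$ and $\ell_a=(L-1+2/K)/d$.

\subsection{Holographic reduced representation}\label{app:hrr}

HRR is circular convolution divided by $\sqrt N$, and the unitary Fourier transform turns it into coordinate-wise multiplication. Let $N$ be even. The two real frequencies give blocks with $K=1$ and $\lambda=1$. Each conjugate pair of frequencies, in the orthonormal coordinates $\sqrt2\,\mathrm{Re}$ and $\sqrt2\,\mathrm{Im}$, gives a block with $K=2$ and $\lambda=1/2$. Averaging over coordinates yields
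\[
\ell_a=\frac{2(L+1)+(N-2)L}{N}=L+\frac2N.
\]

\end{document}
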